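# How Long Risk Correction Holds Off Overfitting in Classification from Two Unlabeled Datasets: A Sharp Delay Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk correction is the usual remedy for overfitting in *unlabeled-unlabeled* (UU) classification. Its guarantees concern minimizers over small model classes, where the uncorrected method is consistent as well. We instead analyze training itself, in the small-step limit, with no regularization and with models that can fit any labels. We show that mini-batch correction *delays* overfitting but cannot prevent it, and we determine the delay for every convex correction function. On a high-dimensional Gaussian mixture with the squared loss, sample size $n$ and batch size $m$, the test error stays small for time $\Theta(n)$ without correction, $\Theta(n\sqrt m)$ with the absolute value, and $ne^{\Theta(m)}$ with ReLU. The two corrected time scales also hold for the logistic loss, up to logarithms. Our guarantee extends to kernel models and wide networks, and our impossibility result applies to networks of any depth. Correcting on the full data protects the classifier forever.

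| Correction function $f$ | Training time with small test error |
|---|---|
| None | $\Theta(n)$ |
| Absolute value | $\Theta(n\sqrt m)$ |
| Leaky ReLU with slope $\lambda\in[-1,0)$ | $\Theta\big(n\sqrt m\,/\,(\lvert\lambda\rvert\sqrt{\log(e/\lvert\lambda\rvert)})\big)$ |
| $f(-z)=z^k$ on $[0,1]$, with $k>1$ | $\Theta\big(n(m/\log m)^{k/2}\big)$ |
| ReLU | $ne^{\Theta(m)}$ |
| ReLU or leaky ReLU, applied to the full data | $\infty$ |

**Table 1:** Instances of Theorem 8. The third row is uniform in $\lambda$ while $\log(e/|\lambda|)$ is at most a small multiple of $m$.

## 1 Introduction

Two unlabeled datasets with different, known class priors determine an unbiased estimator of the classification risk (Lu et al., 2019). Flexible models trained on this estimator overfit badly. Lu et al. (2020) observed that the test error turns upward at about the time when the training risk becomes negative, and conjectured that the two events are linked. Building on Kiryo et al. (2017), they passed each class's part of the risk through a non-negative *correction function*. This device is now common in weakly supervised learning (Wang et al., 2026).

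The accompanying theory leaves three questions open.

1. **Why does correction help?** The estimation error bounds require a class of small Rademacher complexity, and they give the corrected and unbiased methods the same rate.
2. **Which correction function is best?** The bounds see this function only through its Lipschitz constant.
3. **Does it matter that the algorithm corrects each mini-batch?** Kiryo et al. (2017) and Ishida et al. (2020) note that this minimizes an upper bound on the full-data objective. They do not determine the effect on generalization.

We answer these questions for the gradient flow of the mini-batch algorithm.

- **The conjectured link holds.** Along unbiased training, the test risk is bounded by the absolute value of the training risk, up to a constant factor and a small additive term (Theorem 3).
- **Correction protects an unregularized model for a time set by one explicit quantity** $\omega_f(m)$ (Theorem 5).
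- **The protection ends, and the same quantity determines when** (Theorems 6 and 8). ReLU is optimal up to the constant in the exponent. Any fixed amount of gradient ascent on negative batches reduces its exponential delay to order $\sqrt m$.
- **Mini-batch correction is the cause of the failure.** Full-data correction protects for all time (Theorem 7).

Early learning followed by memorization has been studied for ordinary losses under label noise (Li et al., 2020; Liu et al., 2020; Boncoraglio and Zdeborová, 2026). Lower bounds on the training loss have been proposed as a remedy (Ishida et al., 2020; Toner and Storkey, 2023). The closest guarantees are for the *discrepancy principle*, which stops kernel least squares when the residual reaches the noise level (Celisse and Wahl, 2021). Theorem 3 is a statement of that kind. The corrected objective, however, is non-convex even for linear models and is not a sum over examples. We know of no earlier bound, in either direction, on how long it resists overfitting.

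**Organization.** Sec. 2 fixes the setting. Sec. 3 states the general results, and Sec. 4 applies them to concrete models. Sec. 5 concludes. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Learning from two sets of unlabeled data

Let $\mathcal D$ be the test distribution of $(x,y)$, with $y\in\{\pm1\}$ and class prior $\pi\in(0,1)$. Let $P$ and $P'$ have the same class-conditional distributions as $\mathcal D$, with priors $1>\theta>\theta'>0$. We draw a set $\mathcal X$ of $n$ points from $P$ and a set $\mathcal X'$ of $n$ points from $P'$. The labels $y_i$ are hidden. Put $s_i=1$ on $\mathcal X$ and $s_i=-1$ on $\mathcal X'$.

Following Lu et al. (2019), let
$$a=\frac{(1-\theta')\pi}{\theta-\theta'},\quad b=\frac{\theta'(1-\pi)}{\theta-\theta'},\quad c=\frac{(1-\theta)\pi}{\theta-\theta'},\quad d=\frac{\theta(1-\pi)}{\theta-\theta'}.$$
Then $Q^+=aP-cP'$ and $Q^-=dP'-bP$ are the restrictions of $\mathcal D$ to $y=1$ and $y=-1$. We write $P\psi$ for the integral of $\psi$, and use hats for empirical versions. Note that $\widehat Q^\pm$ are signed measures.

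For a vector $h$ indexed by the $2n$ training points, let
$$\|h\|_n^2=\frac1n\sum_ih_i^2,\qquad \|h\|_1=\frac1n\sum_i|h_i|.$$
The *mass* of a set of training points is its size divided by $n$.

The model $g_w(x)$ is continuously differentiable in a finite-dimensional parameter $w$, and $g_0=0$. Its Gram matrix is $K_w=(\langle\nabla g_w(x_i),\nabla g_w(x_j)\rangle)_{ij}$. Except in Theorem 9 we use the squared loss, so the risk and its unbiased estimator are
$$R(w)=\mathbb E_{\mathcal D}(g_w-y)^2,\qquad \widehat R_{\rm uu}=\widehat R^++\widehat R^-,\qquad \widehat R^\pm(w)=\widehat Q^\pm(g_w\mp1)^2.$$
The test error $\mathrm{err}(w)=\Pr_{\mathcal D}(yg_w(x)\le0)$ is at most $\min\{1,R(w)\}$.

### 2.2 Learning with mini-batch risk correction

**Definition 1 (Convex correction function).** A *convex correction function* is a convex, non-negative, $L_f$-Lipschitz function $f$ with $f(z)=z$ for $z\ge0$.

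This covers the family $f_\lambda(z)=\max\{z,\lambda z\}$, $\lambda\le0$, used by Lu et al. (2020). ReLU is $f_0$ and the absolute value is $f_{-1}$.

A mini-batch $B$ consists of independent, uniformly random $m$-subsets of $\mathcal X$ and $\mathcal X'$. Let $\widehat Q_B^\pm$ be the batch versions of $\widehat Q^\pm$. The algorithm takes stochastic gradient steps on
$$\Phi(w)=\mathbb E_B\big[f(L_B^+)+f(L_B^-)\big],\qquad L_B^\pm=\widehat Q^\pm_B(g_w\mp1)^2.$$
We study its mean dynamics. A *corrected flow* is any locally absolutely continuous path with $w_0=0$ such that, for almost every $t$,
$$\dot w_t=-\mathbb E_B\big[\zeta_B^+\nabla L_B^++\zeta_B^-\nabla L_B^-\big],\qquad \zeta_B^\pm\in\partial f(L_B^\pm).\tag{1}$$
Time corresponds to the step size multiplied by the number of updates. The *unbiased flow* is (1) with $f(z)=z$. It does not depend on $m$, and we take $m=n$ for it.

In both cases $\widehat R_{\rm uu}\le\Phi$ and $\Phi(0)=1$. The chain rule for convex functions gives $\dot\Phi=-\|\dot w\|^2$ almost everywhere. For a corrected flow $\Phi\ge0$, so the Cauchy–Schwarz inequality yields
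$$\|w_t-w_{t'}\|^2\le(t-t')\,\Phi(w_{t'})\qquad(t\ge t').\tag{2}$$

Our positive results assume that the true labels are cheaper to fit than set membership.

**Assumption 2.** There are $\Lambda\ge1$, $\varepsilon\ge n^{-1/2}$ and vectors $u,v$ with $\|u\|\le\varepsilon\sqrt n$ and $\|v\|\le\Lambda\sqrt n$ such that the following hold whenever $\|w\|\le\sqrt n$.

(a) We have $|\widehat Py-Py|\le\Lambda/\sqrt n$ and, for $q\in\{g_w-1,\ g_w+1,\ g_w-y\}$,
$$\big|\|q\|_{L^2(\widehat P)}-\|q\|_{L^2(P)}\big|\le\Lambda(1+\|w\|)/\sqrt n.$$
The same holds for $P'$.

(b) For every training point,
$$|g_w(x_i)+\langle\nabla g_w(x_i),u-w\rangle-y_i|\le\varepsilon,\qquad|\langle\nabla g_w(x_i),v\rangle-s_i|\le\varepsilon.$$

For a linear model with invertible $K$, part (b) only requires $\varepsilon^2\ge y^\top K^{-1}y/n$ and $\Lambda^2\ge s^\top K^{-1}s/n$. This is the complexity measure of Arora et al. (2019). Training is never constrained to the ball $\|w\|\le\sqrt n$. We verify the assumption in Sec. 4.

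Unless stated otherwise, $C\ge1$ denotes a quantity bounded by a polynomial in $\Lambda$ and $L_f$ whose coefficients depend only on the three priors.

## 3 The Delay Produced by Risk Correction

We first relate overfitting to a negative risk. We then introduce the quantity that governs the delay and bound the delay from both sides.

### 3.1 Can overfitting precede a negative risk?

**Theorem 3 (Co-occurrence).** Under Assumption 2, the unbiased flow satisfies, for all $t>0$,
$$\min\{1,R(w_t)\}\le C\big(\varepsilon+|\widehat R_{\rm uu}(w_t)|\big)$$
and
$$\min\{1,R(w_t)\}\le C\big(\|u\|^2/t+\varepsilon+t/n\big).$$

Thus the test risk is $O(\varepsilon)$ when the training risk crosses zero. Afterwards it can grow only in proportion to the depth reached below zero. Theorem 8(iv) gives a converse.

### 3.2 The residual of a correction function

Theorem 3 suggests that holding the risk near zero is enough. However, $\Phi$ imposes this on every batch.

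Suppose that $m<n$, that $f>0$ on the negative axis, and that $\Phi(w)=0$. Then $L_B^\pm=0$ for all $B$. Exchanging one point of a batch shows that $(g_w-1)^2$ and $(g_w+1)^2$, and hence $g_w$, are constant on each dataset. Such a model has memorized set membership completely.

For an accurate classifier, in contrast, $L_B^\pm$ fluctuates with the hidden class proportions of the batch. The model can lower the mean to $-z$ so that positive values become rare, but it then pays $f(-z)$. This motivates the following definition.

**Definition 4 (Residual).** For real $m\ge1$, let
$$\omega_f(m)=\min_{0\le z\le1}\Big\{f(-z)+m^{-1/2}e^{-mz^2}\Big\}.$$

Every correction function has $\omega_f(m)\ge m^{-1/2}e^{-m}$, and ReLU attains this value. Minimizing over $z$ also gives:

- $\omega_{f_\lambda}(m)\asymp|\lambda|\sqrt{\log(e/|\lambda|)/m}$ for $\lambda\in[-1,0)$ and $m\ge\log(e/|\lambda|)$;
- $\omega_f(m)\asymp(\log m/m)^{k/2}$ for large $m$ if $f(-z)=z^k$ on $[0,1]$ with $k>1$.

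### 3.3 Theoretical analysis

**How long the protection lasts.** The next bound holds at every time along the flow.

**Theorem 5 (Protection).** Let Assumption 2 hold with $\varepsilon\ge m^{-1/2}$. For every convex correction function, every $\tau\ge\varepsilon$ and every $t>0$,
$$\min\{1,R(w_t)\}\le C\left(\frac{\|u\|^2}{t}+\tau+\sqrt{\frac{t\,\Omega(\tau)}{n}}\right),$$
where $\Omega(\tau)=f(-C\tau)+m^{-1/2}e^{-m\tau^2/C}$.

The parameter $\tau$ appears only in the analysis. For ReLU, optimizing it gives
$$\mathrm{err}(w_t)\le C\left(\frac{\|u\|^2}{t}+\varepsilon+\sqrt{\frac{\log(2+t)}{m}}\right).$$

**When it ends.** The converse does not use Assumption 2. It applies to any continuously differentiable network, from any initialization.

**Theorem 6 (The protection is temporary).** There are $\gamma_0>0$ and $C$, depending only on the priors, with the following property. Suppose that the class proportions of the two datasets are within $\gamma_0$ of $\theta$ and $\theta'$, and that $C\le m\le n/2$. Then, for every convex correction function and every $\kappa>0$, the set
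$$\{t:\ \|g_{w_t}-y\|_n\le\gamma_0\ \text{ and }\ K_{w_t}\succeq\kappa I\}$$
has Lebesgue measure at most $Cn/(\kappa\,\omega_f(Cm))$. For the unbiased flow, its measure is at most $Cn/\kappa$.

A network that keeps its ability to memorize therefore cannot keep fitting the true labels.

**How to make it permanent.** Correcting on the full data removes the obstruction.

**Theorem 7 (Full-data correction).** Let Assumption 2 hold, and let $K_w\succeq\kappa I$ whenever $\|w\|\le\sqrt n$. If $m=n$ and $f=f_\lambda$, then for all $t>0$,
$$\min\{1,R(w_t)\}\le C\big(\|u\|^2/t+\varepsilon\big),$$
where $C$ also depends on $\kappa$ and $\lambda$.

Gradients may still be computed on mini-batches. The direction $\sum_\pm f'(\widehat R^\pm)\nabla L_B^\pm$ has the full-data gradient as its mean, so only two signs have to come from the full data.

## 4 Applications

**Results with simple models.** Let $x\mid y\sim N(ye_1,I_D/D)$, where $e_1$ is a unit vector and $8n\le D\le\Gamma n$. Let $g_w(x)=\langle w,x\rangle$. Denote by $T_\eta$ the Lebesgue measure of $\{t:\mathrm{err}(w_t)\le\eta\}$.

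**Theorem 8 (Delay law).** Fix the priors, $\Gamma$ and $\delta\in(0,1)$. There is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and $L\ge1$, there is $C$ for which the following hold with probability at least $1-\delta$ whenever $C\le m\le n/2$.

(i) The unbiased flow has error at most $\eta$ on $[C,n/C]$, and $T_\eta\le Cn$.

(ii) For every convex correction function with $L_f\le L$, the corrected flow has error at most $\eta$ for
$$C\le t\le\frac{n}{C\,\omega_f(m/C)},\qquad\text{and}\qquad T_\eta\le\frac{Cn}{\omega_f(Cm)}.$$

(iii) With full-data correction by $f_\lambda$, we have $\mathrm{err}(w_t)\le C_\lambda(1/t+n^{-1/2})$ for all $t>0$, where $C_\lambda$ also depends on $\lambda$.

(iv) Every $w$ with $\mathrm{err}(w)\le\eta$ has $\widehat R_{\rm uu}(w)\ge-C'\big(\log^{-1/2}(1/\eta)+n^{-1/2}\big)$, where $C'$ does not depend on $\eta$.

The gap between ReLU and its leaky versions persists for the loss used in the experiments of Lu et al. (2020).

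**Theorem 9 (Logistic loss).** In the same model, let $L_B^\pm=\widehat Q_B^\pm\log(1+e^{\mp g_w})$ and $f=f_\lambda$. The following hold with the quantifiers of Theorem 8, with $C$ also depending on $\lambda$.

- If $\lambda<0$, the error is at most $\eta$ on $[\sqrt m,\ n\sqrt m/(C\log^2m)]$, and $T_\eta\le Cn\sqrt m\log^2m$.
- If $\lambda=0$, the error is at most $\eta$ on $[\sqrt m,\ ne^{m/C}/C]$, and $T_\eta\le Cne^{Cm}$.

We make no claim about the unbiased logistic flow.

**Results with kernels and wide networks.** The next statement makes no Gaussian assumption.

**Proposition 10.** Suppose that, for all $x$, we have $\|\nabla g_0(x)\|\le1$ and $\|\nabla^2g_w(x)\|\le n^{-3/2}$ whenever $\|w\|\le\sqrt n$. Fix $\kappa\ge8/n$, and let
$$\Lambda=C_0\big(\sqrt{\log(2n/\delta)}+\kappa^{-1/2}\big),\qquad\varepsilon=\sqrt{y^\top K_0^{-1}y/n}+\Lambda/\sqrt n,$$
where $C_0$ is an absolute constant. With probability at least $1-\delta$, if $K_0\succeq\kappa I$ and $\varepsilon\le1$, then Assumption 2 holds and $K_w\succeq(\kappa/4)I$ on the ball.

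The derivative conditions hold for linear models with features of norm at most one. They also hold for the two-layer network
$$g_w(x)=W^{-1/2}\sum_{j\le W}\pm\big[\varphi(\langle w_j^0+w_j,x\rangle)-\varphi(\langle w_j^0,x\rangle)\big]$$
when $\|x\|,|\varphi'|,|\varphi''|\le1$ and $W\ge n^3$. Polynomial width thus suffices even for exponentially long training.

**Comparison with published experiments.** For deep models at priors $(0.6,0.4)$, Lu et al. (2020, Table 3) report accuracy drops that are ordered as in Table 1 on all four datasets. On MNIST the drop is 37.74 points without correction, 11.73 with the absolute value and 3.37 with ReLU. Their tuned leaky ReLU did better still, which our results do not predict. Those runs used Adam with finite steps, so the comparison is only qualitative.

## 5 Conclusions

Mini-batch risk correction multiplies the time to overfitting by a factor governed by the residual $\omega_f$. This factor is exponential in the batch size for ReLU and of order its square root for leaky corrections. Full-data correction removes the time limit.

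The results concern the small-step dynamics and convex correction functions. The positive results need a model that is nearly linear on a ball. The error level $\eta_0$ is independent of $n$ and $m$, but we have not optimized it. Finite steps, adaptive optimizers and guarantees with feature learning remain open.

## References

- S. Arora, S. Du, W. Hu, Z. Li and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.
- F. Boncoraglio and L. Zdeborová. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846, 2026.
- A. Celisse and M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *JMLR*, 2021.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
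- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. Ishida, I. Yamane, T. Sakai, G. Niu and M. Sugiyama. Do we need zero training loss after achieving zero training error? *ICML*, 2020.
- Z. Ji, J. Li and M. Telgarsky. Early-stopped neural networks are consistent. *NeurIPS*, 2021.
- R. Kiryo, G. Niu, M. du Plessis and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*, 2017.
- M. Li, M. Soltanolkotabi and S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. *AISTATS*, 2020.
- S. Liu, J. Niles-Weed, N. Razavian and C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. *NeurIPS*, 2020.
- N. Lu, G. Niu, A. Menon and M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. *ICLR*, 2019.
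- N. Lu, T. Zhang, G. Niu and M. Sugiyama. Mitigating overfitting in supervised classification from two unlabeled datasets: A consistent risk correction approach. *AISTATS*, 2020.
- W. Toner and A. Storkey. Label noise: Correcting the forward-correction. arXiv:2307.13100, 2023.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- W. Wang, G. Niu and M. Sugiyama. Recent advances in weakly supervised learning: New supervision paradigms, assumption relaxations, and practical solutions. arXiv:2608.06896, 2026.

# Supplementary Material

## A Proofs

We write $g=g_w$, $h=g-y$, $\rho=(1+\|w\|)/\sqrt n$ and $z_\pm=\max\{\pm z,0\}$. The symbol $\mathbb E$ averages over batches. The value of $C$ may change from line to line. Statements proved for the positive part of the risk hold for the negative part by exchanging the two classes and the two datasets.

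### A.1 Two lemmas on mini-batches

The mean of a sample drawn without replacement is dominated in convex order by the mean of a sample drawn with replacement (Hoeffding, 1963, Theorem 4). Hence $\operatorname{Var}(\widehat Q_B^\pm\psi)\le C\|\psi\|_n^2/m$, and Hoeffding's bound on the moment generating function applies to batches.

Given batch losses $L_B=\widehat Q_B^+\psi$, call weights $\xi_B$ *increasing* if $L_B>L_{B'}$ implies $\xi_B\ge\xi_{B'}$. Call them *decreasing* if $-\xi_B$ is increasing. Subgradients of a convex function at $L_B$ are increasing weights.

**Lemma 11.**

(i) If $\xi$ is increasing, $i,j\in\mathcal X$ and $\psi_i>\psi_j$, then $\mathbb E[\xi\mid i\in B]\ge\mathbb E[\xi\mid j\in B]$. For $i,j\in\mathcal X'$ the inequality is reversed.

(ii) Let $\xi_B\in[0,1]$ have mean $p=e^{-m\chi^2}$ with $\chi\ge0$, and put $\mu_i=\mathbb E[\xi\mid i\in B]/p$. Then $\|\mu-1\|_1\le3\chi$, and $\mathbb E[\xi\,\widehat Q_B^+\Delta]=p\,\widehat Q^+[\mu\Delta]$ for every vector $\Delta$.

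*Proof.* For (i), replacing $j$ by $i$ is a bijection from batches that contain $j$ but not $i$ to batches that contain $i$ but not $j$. It strictly increases $L_B$ if $i,j\in\mathcal X$, and strictly decreases it if $i,j\in\mathcal X'$.

The identity in (ii) follows from $\Pr(i\in B)=m/n$. Let $\phi=\operatorname{sign}(\mu-1)$. Jensen's inequality under the density $\xi/p$ gives, for $z>0$,
$$e^{z\widehat P|\mu-1|}\le p^{-1}\,\mathbb E\,e^{z(\widehat P_B-\widehat P)\phi}\le e^{m\chi^2+z^2/(2m)}.$$
Optimizing over $z$ gives $\widehat P|\mu-1|\le\sqrt2\chi$. The same holds for $\widehat P'$. ∎

**Lemma 12.** There are $\gamma_1>0$ and $C$, depending only on the priors, such that the following holds. Suppose that the class proportions are within $\gamma_1$ of $\theta$ and $\theta'$, that $\|\psi-\mathbf 1_{y=-1}\|_1\le\gamma_1$, and that $C\le m\le n/2$. Then every convex correction function satisfies
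$$\mathbb Ef(\widehat Q_B^+\psi)\ge\omega_f(Cm)/C.$$

*Proof.* For small $\gamma_1$, the subsets $\{\psi\le1/4\}$ and $\{\psi\ge3/4\}$ of $\mathcal X$ have masses at least $\theta/2$ and $(1-\theta)/2$.

Generate the batch from $\mathcal X$ by drawing $m$ random disjoint pairs and choosing one point of each pair with a fair coin. Call a pair *mixed* if it meets both subsets. Let $q=\theta(1-\theta)/4$ and $k=\lceil qm\rceil$. Each pair is mixed with probability at least $2q$. Hence at least $k$ pairs are mixed with probability at least $q$.

Condition on the pairs and on the batch from $\mathcal X'$. Then $\widehat Q_B^+\psi$ equals its conditional mean $W$ plus a sum of independent random signs. Each mixed pair has a coefficient of at least $a/(4m)$ in this sum. Since $Q^+\mathbf 1_{y=-1}=0$,
$$\mathbb E|W|\le\mathbb E|\widehat Q_B^+\psi|\le C(\gamma_1+m^{-1/2}).$$
Take $\gamma_1$ small and $m$ large. By Markov's inequality, with probability at least $q/2$ there are $k$ mixed pairs and $|W|\le\min\{1,aq/8\}$. Fix such an outcome.

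The conditional expectation of $f$ is an even, convex function of each coefficient, so shrinking the coefficients cannot increase it. It is therefore at least $\mathbb Ef(W+aS_k/(4m))$, where $S_k$ is a sum of $k$ random signs. Put $z=W_-\in[0,1]$. By Jensen's inequality, and because $f$ dominates ReLU, this is at least
$$\max\Big\{f(-z),\ \frac a{4m}\,\mathbb E(S_k-r)_+\Big\},\qquad r=\frac{4mz}a\le\frac k2.$$

Stirling's formula gives $\Pr(S_k=j)\ge(2k)^{-1/2}e^{-j^2/k}$ for every attainable $j$. Summing over $j\in[r+\sqrt k/4,\ r+\sqrt k/2]$ gives $\mathbb E(S_k-r)_+\ge\sqrt k\,e^{-2r^2/k}/C$. The maximum above is thus at least $(f(-z)+m^{-1/2}e^{-Cmz^2})/C$, which proves the lemma. ∎

### A.2 The fitting phase

In Secs. A.2 and A.3 we assume $\varepsilon\ge m^{-1/2}$, which is automatic when $m=n$. We also assume that $\varepsilon$ and $\tau$ are at most $1/C$, since Theorems 3, 5 and 7 are trivial otherwise.

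Let $\|w\|\le\sqrt n$. For the functions $q$ of Assumption 2(a), and for $q=y\pm1$,
$$|\widehat Pq^2-Pq^2|\le C\rho\,(\|q\|_{L^2(P)}+\rho),\tag{3}$$
and likewise for $P'$. Since $P,P'\le C\mathcal D$, it follows that
$$|\widehat R_{\rm uu}-R|\le C\rho(\sqrt R+1)\le R/2+C\rho.$$
Using also $Q^\pm\ge0$, we obtain
$$R+\|h\|_n^2\le C\big((\widehat R_{\rm uu})_++\rho\big),\qquad\widehat R_{\rm uu}\ge-C\rho,\qquad\widehat Q^\pm h^2\ge-C\rho(\sqrt R+\rho).\tag{4}$$

We track the distance to a reference parameter $\bar u$, as is standard in analyses of gradient descent (e.g., Ji et al., 2021). Let $\tilde u_i=g_i+\langle\nabla g_w(x_i),\bar u-w\rangle$. Then
$$\langle\nabla L_B^+,w-\bar u\rangle=2L_B^+-2\widehat Q_B^+[(g-1)(\tilde u-1)]=L_B^++\widehat Q_B^+\Delta^+,\tag{5}$$
where $\Delta^\pm=(g-\tilde u)^2-(\tilde u\mp1)^2$.

**Lemma 13.** Both the corrected and the unbiased flow satisfy $\Phi(w_t)\le\|u\|^2/t+C\varepsilon$. They also satisfy $\|w_t\|/\sqrt n\le C(\varepsilon+t/n)$ as long as the right side is below one.

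*Proof.* Take $\bar u=u$, so that $|\tilde u-y|\le\varepsilon$. While $\|w_t\|\le\sqrt n$, the bound $\widehat R_{\rm uu}\le\Phi\le1$ and (4) give $R+\|h\|_n^2\le C$.

We have $Q^+[(g-1)(y-1)]=0$ and
$$2(g-1)(y-1)=(g-1)^2+(y-1)^2-h^2.$$
Hence (3) and the variance bound give $\mathbb E|\widehat Q_B^+[(g-1)(\tilde u-1)]|\le C(\rho+\varepsilon)$. Convexity and $f(0)=0$ give $\zeta L\ge f(L)$ for $\zeta\in\partial f(L)$. By the first form of (5),
$$\frac{d}{dt}\frac12\|w_t-u\|^2\le-2\Phi(w_t)+C\Big(\varepsilon+\frac{\|w_t-u\|}{\sqrt n}\Big).\tag{6}$$

Let $V_t=\max_{t'\le t}\|w_{t'}-u\|$. Since $\Phi\ge-C\rho$, integration gives $V_t^2\le\varepsilon^2n+Ct(\varepsilon+V_t/\sqrt n)$. Solving for $V_t$ proves the norm bound up to the first exit from the ball. That bound in turn excludes an exit while its right side is below one.

For $t\le\varepsilon n$, integrating (6) and using the monotonicity of $\Phi$ gives $2t\Phi(w_t)\le\|u\|^2/2+C\varepsilon t$. In particular $\Phi(w_{\varepsilon n})\le C\varepsilon$, and monotonicity covers all later times. ∎

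Put $t_1=\varepsilon n$, and fix $C_1$ such that $\|w_t\|\le C_1\varepsilon\sqrt n$ for $t\le t_1$.

### A.3 Proofs of Theorems 3 and 5

The reference parameter now memorizes a small amount. Let $\bar u=u+A\tau v$, with $A$ chosen below, and put $C_2=C_1+A\Lambda+3$. Then $\|w_{t_1}-\bar u\|\le(C_2-2)\tau\sqrt n$. Consider times $t\ge t_1$ at which
$$\|w_t-\bar u\|\le C_2\tau\sqrt n.\tag{7}$$
At such times $\rho\le C\tau$, and (4) gives $R+\|h\|_n^2\le C\tau$.

**Step 1: the mean of $\Delta^\pm$.** We claim that
$$\tau\le\widehat Q^\pm\Delta^\pm\le C\tau.\tag{8}$$

By Assumption 2(b), $\tilde u=y+e$ with $|e-A\tau s|\le2\tau$. Expand
$$(\tilde u-1)^2=2(1-y)-2(1-y)e+e^2.$$
Assumption 2(a) gives $|\widehat Q^+(1-y)|\le(a+c)\Lambda\tau$ and
$$\widehat Q^+[(1-y)s]=a\widehat P(1-y)+c\widehat P'(1-y)\ge a(1-\theta).$$
Thus
$$\widehat Q^+(\tilde u-1)^2\le-2a(1-\theta)A\tau+C_3\tau+C\tau^2,$$
where $C_3$ does not depend on $A$. Choose $A$ so that the first two terms sum to at most $-2\tau$, for both parts of the risk.

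By the last inequality of (4),
$$\widehat Q^+(h-e)^2\ge\widehat Q^+h^2-C\tau\|h\|_n-C\tau^2\ge-C\tau^{3/2}.$$
So $\widehat Q^+\Delta^+\ge2\tau-C\tau^{3/2}\ge\tau$. Every term above is at most $C\tau$ in absolute value, which gives the upper bound in (8).

**Proof of Theorem 3.** The second bound follows from Lemma 13 and (4), as does the first bound for $t\le t_1$.

For $t>t_1$, take $\tau=\max\{\varepsilon,-\widehat R_{\rm uu}(w_t)\}$. Then $\widehat R_{\rm uu}\ge-\tau$ on $[t_1,t]$. While (7) holds, (5) and (8) show that the derivative of $\frac12\|w-\bar u\|^2$ is at most $\tau-2\tau<0$. Hence (7) holds on all of $[t_1,t]$, so $\rho\le C\tau$. Now apply (4). ∎

**Step 2: batches selected by the correction.** The correction may put all its weight on exponentially rare batches, and $\Delta^+$ is not uniformly bounded. We show that its large values nevertheless contribute with the favorable sign.

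Let $\xi_B\in[0,1]$ be monotone in $L_B^+$, with mean $p=e^{-m\chi^2}$. We claim that
$$\begin{aligned}\mathbb E[\xi\widehat Q_B^+\Delta^+]&\ge p(\tau-C\chi)&&\text{if $\xi$ is increasing},\\ \mathbb E[\xi\widehat Q_B^+\Delta^+]&\le p(C\tau+C\chi)&&\text{if $\xi$ is decreasing}.\end{aligned}\tag{9}$$
By Lemma 11(ii) and (8), it suffices to bound $\widehat Q^+[(\mu-1)\Delta^+]$ below by $-C\chi$ in the first case, and above by $C\chi$ in the second.

Call a point *near* if $|g_i-1|\le5$, and *far* otherwise. We have $|\tilde u-1|\le5/2$ and $\Delta^+=(g-1)^2-2(g-1)(\tilde u-1)$. Therefore:

- Near points have $|\Delta_i^+|\le50$, so they contribute at most $C\chi$ in absolute value.
- Far points have $0\le\Delta_i^+\le6h_i^2$, and their mass is at most $\|h\|_n^2/9\le1/2$.

Each dataset thus contains a near point with $|\mu_i-1|\le6\chi$. Let $\xi$ be increasing. Comparing with these near points by Lemma 11(i), every far point of $\mathcal X$ has $\mu_i\ge1-6\chi$, and every far point of $\mathcal X'$ has $\mu_i\le1+6\chi$. Since $\widehat Q^+$ is positive on $\mathcal X$ and negative on $\mathcal X'$, the far points contribute at least $-C\chi\|h\|_n^2\ge-C\chi$.

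For decreasing $\xi$ the comparisons are reversed, and the far points contribute at most $C\chi$. This proves (9).

**Step 3: the drift.** Write $\zeta=\zeta_B^+$ and $L=L_B^+$. The weights $\zeta_+$ are increasing, the weights $\zeta_-/L_f$ are decreasing, and both lie in $[0,1]$. Apply (9) to each, omitting any weight that vanishes identically. With (5), this gives
$$\mathbb E[\zeta\langle\nabla L,w-\bar u\rangle]\ge\mathbb E[\zeta L-C_4\tau\zeta_-]-(1+L_f)\sup_{\chi\ge0}e^{-m\chi^2}(C\chi-\tau)_+$$
for a constant $C_4$. The supremum is at most $Cm^{-1/2}e^{-m\tau^2/C}$.

If $\zeta\ge0$, then $\zeta L\ge f(L)$. If $\zeta<0$, convexity gives $\zeta(L+C_4\tau)\ge f(L)-f(-C_4\tau)$. Adding the two parts of the risk, we find that while (7) holds,
$$\frac d{dt}\frac12\|w_t-\bar u\|^2\le-\Phi(w_t)+\bar\Omega,\qquad\bar\Omega:=C\,\Omega(\tau).\tag{10}$$

**Proof of Theorem 5.** Let $t_2=t_1+\tau^2n/\bar\Omega$. By (10), the squared distance to $\bar u$ grows by at most $2\tau^2n$ on $[t_1,t_2]$. So (7) holds throughout this interval. Integrating (10) and using the monotonicity of $\Phi$ gives $\Phi(w_{t_2})\le C\bar\Omega$.

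For $t>t_2$ apply (2). Altogether, for every $t$,
$$\|w_t\|/\sqrt n\le C\big(\tau+\sqrt{t\,\Omega(\tau)/n}\big).$$
If the right side exceeds one, the theorem is trivial. Otherwise it follows from (4) and Lemma 13. ∎

### A.4 Proofs of Theorems 6 and 7

The main step is a gradient inequality that holds for every convex $f$, including the identity. Let $\nu^\pm=\mathbb E\zeta_B^\pm$.

**Lemma 14.** There are $\gamma_0>0$ and $C$, depending only on the priors, such that the following holds. If the class proportions are within $\gamma_0$ of $\theta$ and $\theta'$, $\|h\|_n\le\gamma_0$, and $K_w\succeq\kappa I$, then
$$\Phi_++|\nu^+|+|\nu^-|\le C\sqrt{n/\kappa}\,\|\dot w\|.$$

*Proof.* Define
$$(\alpha_i,\beta_i)=\begin{cases}\big(a\,\mathbb E[\zeta^+\mid i\in B],\ -b\,\mathbb E[\zeta^-\mid i\in B]\big),&i\in\mathcal X,\\ \big(-c\,\mathbb E[\zeta^+\mid i\in B],\ d\,\mathbb E[\zeta^-\mid i\in B]\big),&i\in\mathcal X'.\end{cases}$$
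Let $G_i=\alpha_i(g_i-1)+\beta_i(g_i+1)$. Then $\dot w=-\frac2n\sum_iG_i\nabla g_w(x_i)$, so
$$\|\dot w\|^2\ge4\kappa\|G\|_n^2/n.$$
Put $N=\|\alpha\|_1+\|\beta\|_1$. We will show that the two terms of $G$ cannot cancel, in the sense that $N\le C\|G\|_1$.

By Lemma 11(i), within each dataset $\alpha_i$ is nondecreasing in $|g_i-1|$ and $\beta_i$ is nondecreasing in $|g_i+1|$. The means of $\alpha$ on the two datasets are $a\nu^+$ and $-c\nu^+$. These have opposite signs, so $|\nu^+|\le C\|\alpha_+\|_1$. Moreover $\|\alpha\|_1=2\|\alpha_+\|_1-(a-c)\nu^+$. Arguing likewise for $\beta$,
$$N+|\nu^+|+|\nu^-|\le C(\|\alpha_+\|_1+\|\beta_+\|_1).\tag{11}$$

Let $\gamma\le1/2$ be small and $\gamma_0\le\gamma^2$. The points with $|h_i|>\gamma$ have mass at most $\gamma^2$. Hence $I=\{i:|g_i+1|\le\gamma\}$ has mass at least $1/C$ in each dataset. We bound $\alpha_+$ on three groups of points, with constants that do not depend on $\gamma$.

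1. On $I$, we have $|\alpha_i|\le|G_i|+\gamma|\beta_i|$. These points contribute at most $\|G\|_1+\gamma N$.
2. If $-1+\gamma<g_i<3-\gamma$, then $\alpha_i\le\alpha_j$ for every $j\in I$ in the same dataset. These points contribute at most $C(\|G\|_1+\gamma N)$.
3. The remaining points have $g_i<-1-\gamma$ or $g_i\ge3-\gamma$, and their mass is at most $\gamma^2$. Comparison with $I$ gives $\beta_i\ge-CN$. Here $g_i-1$ and $g_i+1$ have the same sign, and $|g_i+1|\le3|g_i-1|$. Therefore
$$\alpha_i|g_i-1|\le|G_i|+CN|g_i-1|.\tag{12}$$
Since $|g_i-1|\ge1$, these points contribute at most $\|G\|_1+C\gamma^2N$.

The same bounds hold for $\beta_+$. By (11), $N\le C\|G\|_1+C\gamma N$. Fix $\gamma$ so that $C\gamma\le1/2$. Then $N+|\nu^+|+|\nu^-|\le C\|G\|_1\le C\|G\|_n$.

Finally, $f(L)\le\zeta L$ gives
$$\Phi\le\frac1n\sum_i\big[\alpha_i(g_i-1)^2+\beta_i(g_i+1)^2\big].$$
In the sum involving $\alpha$, the first two groups contribute at most $9N$. By (12), the third contributes at most $\|G\|_n\|g-1\|_n+CN\|g-1\|_n^2$. The sum involving $\beta$ is symmetric. Hence $\Phi\le C\|G\|_n$. ∎

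**Proof of Theorem 6.** Call the times in the stated set *good*. Shrink $\gamma_0$ so that Lemma 12 applies to $\psi=(g-1)^2/4$ at good times. Since $f(4z)\ge f(z)$, we obtain $\Phi\ge\omega_f(Cm)/C$ at every good time.

Let $T$ be a good time. On $[0,T]$ the function $1/\Phi(w_t)$ is positive, nondecreasing and at most $C/\omega_f(Cm)$. By Lemma 14, its derivative $\|\dot w\|^2/\Phi^2$ is at least $\kappa/(Cn)$ at almost every good time. The good times in $[0,T]$ therefore have measure at most $Cn/(\kappa\,\omega_f(Cm))$. Take the supremum over $T$.

For the unbiased flow $\nu^\pm=1$, so $-\dot\Phi\ge\kappa/(Cn)$ at good times. Since $\Phi$ is nonincreasing and $|\Phi|\le C$ at good times, their measure is at most $Cn/\kappa$. ∎

**Proof of Theorem 7.** By (4) and Lemma 13, there is a constant $\rho_0>0$ such that Lemma 14 applies whenever $t\ge t_1$ and $\|w_t\|\le\rho_0\sqrt n$.

If $\Phi>0$, then $f_\lambda(\widehat R^+)>0$ or $f_\lambda(\widehat R^-)>0$. The corresponding $\nu^\pm$ equals $1$, or equals $\lambda$ with $\lambda\ne0$. Thus $\|\dot w\|\ge1/(C\sqrt n)$, which implies $\|\dot w\|\le-C\sqrt n\,\dot\Phi$. If $\Phi$ reaches zero, the flow stops.

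The path after $t_1$ therefore has length at most $C\sqrt n\,\Phi(w_{t_1})\le C\varepsilon\sqrt n$ until it leaves the ball of radius $\rho_0\sqrt n$. For $\varepsilon\le1/C$ it never leaves. Apply (4) and Lemma 13. ∎

### A.5 Proof of Theorem 8

Let $X$ be the $2n\times D$ data matrix, and write $X=ye_1^\top+Z$. Let $Z_\perp=Z(I-e_1e_1^\top)$.

The singular values of a standard Gaussian $k\times l$ matrix with $k\le l$ lie in $[\sqrt l-\sqrt k-z,\ \sqrt l+\sqrt k+z]$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $z=\sqrt D/8$, and apply Hoeffding's inequality to the labels. For $n\ge C$, with probability at least $1-\delta$,
$$\|Z\|\le2,\qquad K=XX^\top\succeq Z_\perp Z_\perp^\top\succeq I/16,$$
and the class proportions are within $C/\sqrt n$ of $\theta$ and $\theta'$. We work on this event.

**Verification of Assumption 2.** Take $u=e_1-X^\top K^{-1}Ze_1$ and $v=X^\top K^{-1}s$. Then
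$$Xu=y,\qquad Xv=s,\qquad\|u\|\le9,\qquad\|v\|\le4\sqrt{2n}.$$
Put $r=\langle w,e_1\rangle$. The function $g-ry$ has norm at most $2\|w\|/\sqrt n$ in each of $\|\cdot\|_n$, $L^2(P)$ and $L^2(P')$. Each $q$ in part (a) is the sum of $g-ry$ and a function of $y$ bounded by $1+\|w\|$. The empirical and population norms of the latter differ by at most $C\rho$. Assumption 2 therefore holds with a constant $\Lambda$ and any $\varepsilon\ge9/\sqrt n$.

**Times with small error.** Theorem 3 gives the interval in (i), and Theorem 7 gives (iii).

For (ii), take $\varepsilon=9/\sqrt m$ and let $C_5$ be the constant of Theorem 5. Put $\gamma=\eta/(3C_5)$ and $m'=\gamma^2m/C_5$. Let $z$ attain $\omega_f(m')$, and choose $\tau=\max\{\varepsilon,\gamma z\}$. For large $m$ we have $\tau\le\gamma$.

- If $\tau=\gamma z$, then $\Omega(\tau)\le\omega_f(m')$.
- Otherwise $m'z^2\le81$, so $\Omega(\tau)\le Cm^{-1/2}\le C\omega_f(m')$.

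Theorem 5 now gives the interval in (ii).

**The bound on $T_\eta$.** Suppose that $\mathrm{err}(w)\le\eta<1/2$. Since $yg_w(x)\sim N(r,\|w\|^2/D)$, we have $r>0$ and $\|w\|/\sqrt D\le r/z_\eta$, where $z_\eta$ is the upper $\eta$-quantile of $N(0,1)$. Hence
$$\|g-ry\|_n\le2\|w\|/\sqrt n\le\iota r,\qquad\iota:=2\sqrt\Gamma/z_\eta.\tag{13}$$
The function $ry$ has population risk $(1-r)^2$. For small $\iota$ and large $n$, it follows that
$$\widehat R_{\rm uu}\ge(1-r)^2-C(\iota+n^{-1/2})(1+r)^2\ge\tfrac12(1-r)^2-C(\iota+n^{-1/2}).$$
The constants here depend on neither $\eta$ nor $f$. This proves (iv).

Lemma 13 gives $\widehat R_{\rm uu}(w_t)\le81/t+Cm^{-1/2}$. Choose $\eta_0$ small, and then $t$ and $m$ large. The last display then forces $|1-r|$ to be small, and (13) gives $\|g-y\|_n\le\gamma_0$. So every time $t\ge C$ with error at most $\eta$ belongs to the set of Theorem 6 with $\kappa=1/16$. This proves the bounds on $T_\eta$ in (i) and (ii). ∎

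### A.6 Proof of Theorem 9

We keep the event and notation of Sec. A.5. Let
$$\ell(z)=\log(1+e^{-z}),\qquad\sigma(z)=\frac1{1+e^{-z}},\qquad H(z)=\ell(z)+z\sigma(-z).$$
The function $H$ is even, takes values in $[0,\log2]$, and has bounded first and second derivatives. Since $\ell$ is 1-Lipschitz, replacing $g$ by $ry$ gives
$$|\widehat R^+-\pi\ell(r)|\le C\rho,\qquad\mathrm{err}(w)+\|\ell(yg)\|_1+\ell(r)\le C(\Phi+\rho).\tag{14}$$

Take $\bar u=Mu+\tau v$ with $M\ge1$ and $0\le\tau\le1$. In place of (5) we have $\langle\nabla L_B^+,w-\bar u\rangle=L_B^++\widehat Q_B^+\Delta$, where
$$\Delta=\psi(g,y)-\ell(My)+\tau s\,\sigma(-g),\qquad\psi(z,y)=\ell(M)+M\sigma(-yz)-H(z).$$
Here $\psi(z,y)=\ell(My)-\ell(z)-\ell'(z)(My-z)\ge0$ by convexity. Also $\psi(z,y)\le\ell(M)+M\ell(yz)$. The quantities $|\Delta|$, $|\psi|$, $|\partial_z\psi|$ and $|\partial_z^2\psi|$ are all at most $CM$.

**The fitting phase.** Take $\tau=0$ and $M=\log m$, and let $J=(1+\|w\|)/\sqrt m\ge\rho$. Replacing $g$ by $ry$ gives
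$$-CMJ\le\widehat Q^+\Delta\le M\widehat R^++CMJ.$$
If $\nu^+<0$, then $\Pr(L_B^+\le0)\ge1/(1+|\lambda|)$, and Chebyshev's inequality gives $\widehat R^+\le CJ$. So $\nu^+\widehat Q^+\Delta\ge-CMJ$ for either sign of $\nu^+$. The batch fluctuation of $\widehat Q_B^+\Delta$ contributes at most $CM/\sqrt m$. Hence
$$\frac d{dt}\frac12\|w_t-Mu\|^2\le-\Phi(w_t)+CM(1+\|w_t\|)/\sqrt m.$$
Integrating as in Lemma 13 gives
$$\|w_{\sqrt m}\|\le C\log m,\qquad\Phi(w_{\sqrt m})\le Cm^{-1/2}\log^2m.\tag{15}$$
Together with (2) and (14), this proves the interval for $\lambda<0$.

**Protection by ReLU.** Let $\tau$ be a small constant, put $M=2\log(1/\tau)$, and take $m$ large depending on $\tau$. At time $\sqrt m$ we have $\|w-\bar u\|\le6\tau\sqrt n$ and $\Phi\le\tau$.

While $\|w-\bar u\|\le8\tau\sqrt n$, we have $\rho\le C\tau$, and (14) gives $\|\psi(g,y)\|_1\le CM\tau$. Non-negativity and the bound on the second derivative give $|\partial_z\psi|^2\le CM\psi$. Expanding $\psi$ at $g$ therefore yields $\|\psi(g,y)-\psi(ry,y)\|_1\le CM\tau^{3/2}$. Hence
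$$\widehat Q^+\psi(g,y)\ge-CM(\tau^{3/2}+n^{-1/2}).$$
Moreover, $\widehat Q^+\ell(My)\le\tau^2+CM/\sqrt n$, and (14) gives $\widehat Q^+[s\sigma(-g)]\ge a\widehat P\sigma(-g)\ge1/C$. Thus $\widehat Q^+\Delta\ge\tau/C$.

Since $\zeta_B^+\in[0,1]$ and $|\Delta|\le CM$, Lemma 11(ii) gives
$$\mathbb E[\zeta_B^+\widehat Q_B^+\Delta]\ge-\sup_{\chi\ge0}e^{-m\chi^2}(CM\chi-\tau/C)_+\ge-C_\tau e^{-m/C_\tau}.$$
The distance to $\bar u$ therefore stays below $8\tau\sqrt n$ for time $ne^{m/C_\tau}/C_\tau$, after enlarging $C_\tau$. During this time (14) bounds the error by $C\tau$, which is at most $\eta$ for small $\tau$.

**The bound on $T_\eta$.** Let $t\ge\sqrt m$ and $\mathrm{err}(w_t)\le\eta$. By (13)–(15),
$$\ell(r)\le C(m^{-1/2}\log^2m+\iota r).$$
So $r$ exceeds any prescribed constant if $\eta_0$ is small and $m$ is large.

Define $\alpha$, $\beta$ and $N$ as in Lemma 14, and put $G_i=-\alpha_i\sigma(-g_i)+\beta_i\sigma(g_i)$. Then $\|\dot w\|^2\ge\|G\|_n^2/(16n)$, and (11) still holds.

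By (13), the set $\{g\le-r/2\}$ has mass at least $1/C$ in each dataset. On this set, $|\alpha_i|\le2|G_i|+e^{-r/2}|\beta_i|$. By Lemma 11(i), every other $\alpha_i$ is at most each value of $\alpha$ on this set within the same dataset. Thus $\|\alpha_+\|_1\le C(\|G\|_1+e^{-r/2}N)$, and the same holds for $\beta$. By (11), $N\le C\|G\|_1$. It follows that
$$\Phi\le\frac1n\sum_i\big[\alpha_i\ell(g_i)+\beta_i\ell(-g_i)\big]=\frac1n\sum_i\big[G_ig_i+(\alpha_i+\beta_i)H(g_i)\big]\le Cr\|G\|_n.$$

On the other hand, $\|\ell(g)/r-\mathbf 1_{y=-1}\|_1\le2\iota+2/r$. Lemma 12 and the positive homogeneity of $f_\lambda$ give $\Phi\ge r\,\omega_f(Cm)/C$. Combining the two bounds gives $-\dot\Phi\ge\omega_f(Cm)^2/(Cn)$ at these times. By (15),
$$T_\eta\le\sqrt m+\frac{Cn\log^2m}{\sqrt m\ \omega_f(Cm)^2}.$$
Substituting the residual of $f_\lambda$ proves both bounds on $T_\eta$. ∎

### A.7 Proof of Proposition 10

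In this section $C$ is an absolute constant. We use the following form of the matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1). Let $\Xi_i$ be i.i.d. centered symmetric matrices with $\|\Xi_i\|\le U$ and $\mathbb E\Xi_i^2\preceq V$. Then, with probability at least $1-\delta$,
$$\Big\|\frac1n\sum_i\Xi_i\Big\|\le C\Big(\sqrt{\frac{\|V\|l_0}n}+\frac{Ul_0}n\Big),\qquad l_0=\log\frac{8\operatorname{tr}V}{\delta\|V\|}.$$

Let $\phi=(\nabla g_0(x),1,y)$ and $\Sigma=P\phi\phi^\top$, so that $\|\phi\|^2\le3$ and $\|\Sigma\|\ge1$. For dyadic $\gamma\in[1/n,4]$, apply the inequality to
$$\Xi=(\Sigma+\gamma I)^{-1/2}(\phi\phi^\top-\Sigma)(\Sigma+\gamma I)^{-1/2},$$
with $U=3/\gamma$ and $V=(3/\gamma)\Sigma(\Sigma+\gamma I)^{-1}$. Here $\operatorname{tr}V/\|V\|\le Cn$. A union bound over $\gamma$ and both datasets replaces $l_0$ by $l=C\log(2n/\delta)$.

Let $q$ be the inner product of $\phi$ with a unit vector. If $l\le n$, take the smallest dyadic $\gamma\ge\max\{Pq^2,l/n\}$. Then $|\widehat Pq^2-Pq^2|\le C\sqrt{l\gamma/n}$, and so
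$$\big|\|q\|_{L^2(\widehat P)}-\|q\|_{L^2(P)}\big|\le C\sqrt{l/n}.$$
If $l>n$, this bound is trivial. By homogeneity, Assumption 2(a) holds for the linearized model. The bound on the label means follows from the case $q=(1+y)/\sqrt2$.

On the ball, the Hessian bound gives
$$|g_w-\langle\nabla g_0,w\rangle|\le n^{-1/2},\qquad\|\nabla g_w-\nabla g_0\|\le1/n.$$
The first inequality transfers part (a) to $g_w$.

Let $u$ and $v$ be the minimum-norm interpolants of $y$ and $s$ in the linearized model. Then $\|u\|^2=y^\top K_0^{-1}y\le n$ and $\|v\|^2\le2n/\kappa$. The two errors in part (b) are at most $3/\sqrt n$ and $\sqrt{2/(\kappa n)}$, and both are at most $\varepsilon$.

Finally, the Jacobian moves by at most $\sqrt{2/n}\le\sqrt\kappa/2$ in operator norm. Hence $K_w\succeq(\kappa/4)I$ on the ball. ∎
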